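\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{titlesec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bb}{\mathbf b}
\newcommand{\bI}{\mathbf I}
\newcommand{\eps}{\varepsilon}

\begin{document}
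\title{Real and complex eigenvalues of Laplacians of directed $k$NN graphs on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Laplacian of a directed $k$-nearest-neighbor graph is not symmetric, while its large sample limit is self-adjoint. We ask whether its low eigenvalues are real. For $n$ uniform points on the sphere of dimension $d\ge2$, with $k$ at least a power of $n$, the answer changes at $k=n^{4/(3d+4)}$. Above this threshold, the low eigenvalues are real with probability tending to one. Below it, they leave the real axis with positive limiting probability and fluctuate by more than $n^{-1/2}$. We obtain the limit law of each group of eigenvalues in all regimes: the edges that are not reciprocated act as a white noise drift. The first nontrivial group follows a real elliptic Ginibre ensemble, and the probability that it is real has an explicit limit.
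\end{abstract}

\noindent\textit{MSC2020 subject classifications:} 60F05, 60B20, 60D05, 05C81.

\medskip
\noindent\textit{Key words and phrases:} graph Laplacian, $k$-nearest-neighbors, non-reversible random walk, elliptic Ginibre ensemble, multiscale analysis.

\section{Introduction}

Let $\Sp$ be the unit sphere of $\R^{d+1}$, $d\ge 2$, with its geodesic distance $\rho$, uniform probability measure $\mu$, gradient $\nabla$ and Laplace--Beltrami operator $\Delta$. Let $X_1,\dots,X_n$ be independent with law $\mu$. For $x\in\Sp$, let $r(x)$ be the smallest radius for which the closed geodesic ball centered at $x$ contains $k$ sample points, and let $R_{n,k}(x)=2\sin(r(x)/2)$ be the corresponding Euclidean radius. Gu\'erin, Nguyen and Tran \cite{GNT} study, on a general compact manifold, the directed $k$NN Laplacian
\[
\mathcal A_n^{\rm kNN}f(x)=\frac1{nR_{n,k}(x)^{d+2}}\sum_{i=1}^n\ind_{\rho(x,X_i)\le r(x)}\,\big(f(X_i)-f(x)\big),
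\]
and prove its uniform convergence to a reversible diffusion generator. They do not symmetrize the graph. Restricted to the sample, their operator is a real matrix which is in general not reversible, and nothing forces its spectrum to be real.

In this article, we ask whether its low eigenvalues are real. An eigenvalue that converges, with multiplicity one, to a real limit is eventually real, since the spectrum is invariant under conjugation. The question is thus about multiple eigenvalues, of which the sphere is the basic example.

Define $h$ by $\mu(B(x,h))=k/n$. Fix $\alpha\in[0,d+2]$ and set
\[
\gamma=\frac{h^2}{2(d+2)},\qquad \omega(x)=\Big(\frac{\sin(r(x)/2)}{\sin(h/2)}\Big)^{\alpha},
\]
\begin{equation}\label{eq:L}
\cL_nf(x)=\frac1{\gamma k\,\omega(x)}\sum_{i=1}^n\ind_{\rho(x,X_i)\le r(x)}\big(f(x)-f(X_i)\big),\qquad x\in\{X_1,\dots,X_n\}.
\end{equation}
For $\alpha=d+2$, $\cL_n$ is a deterministic multiple of $\mathcal A_n^{\rm kNN}$. For $\alpha=0$, $I-\gamma\cL_n$ is the transition matrix of the simple random walk on the graph.

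\begin{assump}\label{hyp}
The sequence $k=k_n$ satisfies $k/n\to0$ and $k\ge n^{c_1}$ for some $c_1>0$.
\end{assump}

The eigenvalues of $-\Delta$ are $\lambda_\ell=\ell(\ell+d-1)$. Let $\cH_\ell$ be the space of spherical harmonics of degree $\ell$, and $N_\ell$ its dimension. We list the eigenvalues of $\cL_n$ by increasing modulus, with algebraic multiplicities, and cut the list into consecutive groups $\cZ_{n,0},\cZ_{n,1},\dots$ of sizes $N_0,N_1,\dots$

The limit involves two independent centered Gaussian processes, indexed by functions and by tangent vector fields, with covariances
\[
\EE[\mathsf B(F)\mathsf B(F')]=\mathrm{Cov}_\mu(F,F'),\qquad \EE[\mathsf W(v)\mathsf W(v')]=\int v\cdot v'\,d\mu .
\]
Given a real orthonormal basis $(\phi_i)$ of $\cH_\ell$, define the $N_\ell\times N_\ell$ matrices
\[
\Gamma_{ij}=\mathsf B\Big(\frac{(2-\alpha)\lambda_\ell}{d}\phi_i\phi_j-\Delta(\phi_i\phi_j)\Big),\qquad \Theta_{ij}=\mathsf W(\phi_i\nabla\phi_j).
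\]
The matrix $\Gamma$ is symmetric and $\Theta$ is not. Let $\kappa_d$ be the fraction of a unit ball of $\R^d$ covered by a second unit ball whose center is at distance $1$, and put
\begin{equation}\label{eq:theta}
\vartheta_n^2=\frac{4(d+2)^2}{d}\sqrt{\frac{1-\kappa_d}{\pi}}\;\frac1{h^2k^{3/2}},\qquad \sigma_n^2=\frac{1+\vartheta_n^2}{n}.
\end{equation}

\begin{theorem}[Main theorem]\label{th:main}
Suppose that Assumption \ref{hyp} holds and that $\vartheta_n\to\vartheta\in[0,\infty]$. For every $\ell\ge1$, there are deterministic real numbers $\lambda^*_n\to\lambda_\ell$ such that $\sigma_n^{-1}(\cZ_{n,\ell}-\lambda_n^*)$ converges in law, as a multiset of $N_\ell$ complex numbers, to the spectrum of
\[
\Xi_\vartheta=\frac{\Gamma+\vartheta\,\Theta}{\sqrt{1+\vartheta^2}},\qquad\text{with }\ \Xi_\infty=\Theta .
\]
\end{theorem}

Since $\vartheta_n^2$ is of order $(n^4/k^{3d+4})^{1/(2d)}$, the theorem answers our question.

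\begin{corollary}\label{cor:threshold}
Under Assumption \ref{hyp}, for every $\ell\ge1$,
\[
\PP(\cZ_{n,\ell}\subset\R)\to1\quad\text{if and only if}\quad k\,n^{-4/(3d+4)}\to\infty .
\]
If $\vartheta_n\to\vartheta\in(0,\infty]$, this probability has a limit in $(0,1)$.
\end{corollary}

\begin{corollary}\label{cor:ginibre}
Under the assumptions of Theorem \ref{th:main}, with $A=2d+4-\alpha$,
\[
\lim_{n\to\infty}\PP(\cZ_{n,1}\subset\R)=\Big(\frac{2A^2+(d+1)\vartheta^2}{2A^2+2(d+2)\vartheta^2}\Big)^{d(d+1)/4},
\]
where the ratio equals $(d+1)/(2d+4)$ if $\vartheta=\infty$.
\end{corollary}

On the two-dimensional sphere, for instance, the first three nonzero eigenvalues are real with probability tending to $1$ when $k\gg n^{2/5}$, and to $(3/8)^{3/2}\approx0.23$ when $n^{c_1}\le k\ll n^{2/5}$.

The exponent has the following interpretation. There are about $n\sqrt k$ edges that are not reciprocated, and each adds a term of size $1/(nkh)$ to a matrix element of $\cL_n$. If these terms were independent, their sum would be of order $\vartheta_n/\sqrt n$, to be compared with the usual sampling error $1/\sqrt n$. Most of the proof consists in showing that no other term matters. In particular, second order perturbation theory produces a term which is a priori $k^{1/4}$ times larger than this sum, and which is small only because of a cancellation.

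For the directed graph, convergence of the generator or of the walk is proved in \cite{THJ,HSJ,GNT} in regimes where $k\gg n^{2/(d+2)}$. These lie above the threshold, so the low spectrum on the sphere is real throughout the range of \cite{GNT}. The threshold itself lies in a range where $\cL_nf$ does not converge pointwise. The sharp results on eigenvalues that we know of concern symmetric weights. Rates are given in \cite{CGT} for symmetrized $k$NN graphs and in \cite{AV,Divol} for kernel graphs. Closest to Theorem \ref{th:main} are the central limit theorems of Koltchinskii and Gin\'e \cite{KG} for a fixed kernel and of Li, Garc\'ia Trillos, Li and Suchan \cite{LGLS} for a vanishing bandwidth, and the first order expansions of Bae and Polonik \cite{BP}. There the spectrum is real, and its fluctuations are governed by linear statistics of the sample, which correspond to $\Gamma$. The matrix $\Theta$ and the scale $\vartheta_n/\sqrt n$ have, to our knowledge, no counterpart in these works. Complex eigenvalues caused by a prescribed random drift are familiar in physics \cite{CW}.

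Our change of scale argument is a finite order version of the renormalization idea of Bricmont and Kupiainen \cite{BK}. It uses the symmetries of the sphere and the bound $k\ge n^{c_1}$. Other manifolds, nonuniform densities and smaller $k$ are not treated here.

Section \ref{sec:outline} reduces the theorem to four propositions. Section \ref{sec:harm} decomposes the resolvent of the averaged operator into scales. Section \ref{sec:local} gives estimates at scale $h$, and Section \ref{sec:global} carries them to scale $1$. The edges that are not reciprocated are studied in Section \ref{sec:edges}, and the proofs are completed in Section \ref{sec:end}.

\begin{notation}
$B(x,t)$ is the closed geodesic ball, and $B_{xy}$ is the open ball with center $x$ and radius $\rho(x,y)$. We write $\langle g,f\rangle=\int gf\,d\mu$ and $\eps=k^{-1/2}$. Note that $h^d\asymp k/n$. We write $X\prec a$ if $\|X\|_{L^p}\le C_{p,\delta}\,n^\delta a$ for all $p<\infty$ and $\delta>0$, and $X\prec_2a$ if this holds for $p=2$. These bounds are uniform in all deterministic parameters. An event is \emph{negligible} if its probability is $O(n^{-C})$ for every $C$.

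We only use these symbols with $a\ge n^{-C}$, and for variables bounded by a polynomial in $n$ and in the number of points. So negligible events can be ignored, and $X\prec a$, $X'\prec_2b$ imply $XX'\prec_2ab$.
\end{notation}

\section{Outline of the proof of Theorem \ref{th:main}}\label{sec:outline}

Let $\cX$ be a Poisson process with intensity $n\mu$, and $\eta=n^{-1}\cX-\mu$. The i.i.d. sample is obtained by conditioning on $\cX(\Sp)=n$, an event of probability at least $cn^{-1/2}$. Expectations and the symbols $\prec,\prec_2$ refer to the Poisson process unless stated otherwise.

From now on, $r(x)$ is replaced by the nearest point of $[h/2,2h]$. By \eqref{eq:VC}, this changes nothing outside a negligible event, and it makes $r(x)$ a function of the points in $B(x,2h)$. Introduce the kernels
\[
T(x,y)=\frac nk\ind_{\rho(x,y)\le h},\qquad S(x,y)=\frac nk\big(\ind_{\rho(x,y)\le r(x)}-\ind_{\rho(x,y)\le h}\big).
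\]
For a kernel $K$, we write $Kf=\int K(\cdot,y)f(y)\mu(dy)$ and $K\eta f=\int K(\cdot,y)f(y)\eta(dy)$, and $K^*$ is the transposed kernel. The average over the $k$ nearest neighbors is $P=T+T\eta+S+S\eta$. Put $\xi=T\eta1$. Outside a negligible event,
\begin{equation}\label{eq:P1}
P1=1,\qquad\text{that is,}\qquad \xi+S1+S\eta1=0,
\end{equation}
at every point of $\cX$ and at $\mu$-almost every point.

Extend $\cL_n$ to $L^\infty(\mu+\cX)$ as $(\gamma\omega)^{-1}(I-P)$. On functions that vanish on $\cX$, this is the multiplication by $(\gamma\omega)^{-1}\ge ch^{-2}$. So the extension does not change the spectrum in a given bounded set, for large $n$. For $\zeta\in\mathbb C$, we have $\cL_n-\zeta=(\gamma\omega)^{-1}(z-T-E)$, where
\[
z=1-\gamma\zeta,\qquad E=T\eta+S+S\eta+\gamma\zeta Y,\qquad Y=\omega-1 .
\]
Fix $\ell\ge0$ and a compact set $\cD\subset\mathbb C$ containing no $\lambda_l$ with $l\ne\ell$. All estimates will be uniform for $\zeta$ in a fixed neighborhood of $\cD$. Let $\beta_l$ be the eigenvalue of $T$ on $\cH_l$, let $\Pi f=\sum_i\langle\phi_i,f\rangle\phi_i$, and let $G=(z-T)^{-1}(I-\Pi)$. Suppose that $I-GE$ is invertible. Then the Schur complement of $\gamma^{-1}(z-T-E)$ on $\cH_\ell$ is
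\begin{equation}\label{eq:Schur}
\Big(\frac{1-\beta_\ell}{\gamma}-\zeta\Big)I-M(\zeta),\qquad M(\zeta)=\gamma^{-1}\Pi E(I-GE)^{-1}\Pi .
\end{equation}
Block elimination only multiplies by invertible holomorphic factors, which preserves algebraic multiplicities \cite{GS}. The eigenvalues of $\cL_n$ in $\cD$ are therefore the zeros of the determinant of the matrix on the left of \eqref{eq:Schur}, with their orders.

We now isolate the part of $E$ that is linear in $\eta$. Let $\Sigma_tf(x)$ be the mean of $f$ on the sphere of radius $t$ around $x$, and $\Sigma=\Sigma_h$. Since $1+S1(x)=\mu(B(x,r(x)))/\mu(B(x,h))$, we have $Y=\alpha_nS1+O((S1)^2)$ with deterministic $\alpha_n\to\alpha/d$. Set
\[
Qf=T\eta f-\xi\,(\Sigma f+\gamma\zeta\alpha_nf),\qquad R=E-Q .
\]
By \eqref{eq:P1},
\begin{equation}\label{eq:R}
Rf=S\eta f-(S\eta1)(\Sigma f+\gamma\zeta\alpha_nf)+\big(Sf-(S1)\Sigma f\big)+\gamma\zeta(Y-\alpha_nS1)f .
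\end{equation}

We write $M\simeq M'$ if, \emph{for the i.i.d. sample}, $\sigma_n^{-1}\sup_{\cD}\|M-M'-m_nI\|\to0$ in probability. Here the $m_n$ are required to be deterministic holomorphic functions, real on the real axis, that tend to $0$ uniformly.

\begin{proposition}\label{pr:reduction}
Outside a negligible event, $I-GE$ is invertible for all $\zeta\in\cD$. Moreover, $M\simeq M_1+M_2+M_3$, where
\[
M_1=\gamma^{-1}\Pi Q\Pi,\quad M_2=\gamma^{-1}\Pi QGQ\Pi,\quad M_3=\gamma^{-1}\Pi(R+z^{-1}T\eta R)\Pi .
\]
\end{proposition}

The term $M_1$ is a linear statistic and will give $\Gamma$. The quadratic term is small by a parity argument.

\begin{proposition}\label{pr:quadratic}
We have $M_2\simeq0$.
\end{proposition}

To describe $M_3$, let $r_j$, for $j\in\{k-1,k\}$, be the truncated distance to the $j$-th nearest point. For a smooth tangent vector field $v$, set
\begin{align*}
\bb_j(x)&=\sum_{y\in\cX}\big(\ind_{\rho(x,y)\le r_j(x)}-\ind_{\rho(x,y)\le h}\big)\big(y-(x\cdot y)x\big),\\
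Z_n(v)&=\frac1{\gamma nk}\Big(\sum_{x\in\cX}v(x)\cdot\bb_k(x)-n\int v\cdot\bb_{k-1}\,d\mu\Big).
\end{align*}

\begin{proposition}\label{pr:M3}
We have $M_3\simeq(\beta_\ell/z)\,\big(Z_n(\phi_i\nabla\phi_j)\big)_{i,j}$.
\end{proposition}

\begin{proposition}\label{pr:clt}
For the i.i.d. sample, $\sqrt n\,\vartheta_n^{-1}Z_n(v)$ is bounded in $L^2$. If $\liminf\vartheta_n>0$, then
\[
\Big(\sqrt n\int F\,d\eta,\ \sqrt n\,\vartheta_n^{-1}Z_n(v)\Big)\longrightarrow\big(\mathsf B(F),\mathsf W(v)\big)
\]
in law, jointly for finitely many bounded functions $F$ and smooth fields $v$.
\end{proposition}

\section{Some background on spherical averages}\label{sec:harm}

The operator $\Sigma_t$ acts on $\cH_l$ as the multiplication by $P_l(\cos t)$, where $P_l$ is the Gegenbauer polynomial with $P_l(1)=1$. We have $|P_l|\le1$ on $[-1,1]$ and, for $0<t\le\pi/2$,
\[
P_l(\cos t)=1-\frac{\lambda_lt^2}{2d}+O(\lambda_l^2t^4),\qquad|P_l(\cos t)|\le C(lt)^{-1/2};
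\]
see \cite[Theorem 7.32.2]{Szego} for the last bound. Averaging over $B(x,h)$ gives $(1-\beta_l)/\gamma\to\lambda_l$ for fixed $l$, and
\begin{equation}\label{eq:beta}
|\beta_l|\le C(1+hl)^{-1/2},\qquad 1-\beta_l\ge c\min(1,h^2l^2).
\end{equation}
The second bound follows from the first when $hl$ is large. When $hl$ is bounded, it follows by keeping only the radii $t\le c/l$. In particular, $|z-\beta_l|\ge c\gamma$ for $l\neq\ell$ and $n$ large.

The use of Chebyshev polynomials in the next lemma follows Bauerschmidt \cite{Bau}.

\begin{lemma}[Decomposition into scales]\label{le:scales}
Let $q=2d+6$. We can write
\[
G=\sum_{m=0}^{2q-1}z^{-m-1}T^m+\sum_\iota G_\iota ,
\]
with $O(\log n)$ indices $\iota$. Each $G_\iota$ has a scale $s\in[h,1]$ and factors as $\gamma G_\iota=s^2A_\iota A_\iota'$. The kernels $A_\iota,A_\iota'$ are functions of $\rho(x,y)$ that vanish for $\rho>Cs$, and their derivatives of order $i\le2$ are bounded by $Cs^{-d-i}$.
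\end{lemma}

\begin{proof}
Define polynomials by $\mathsf C_L(\cos\theta)=\cos L\theta$ and
\[
\mathsf F_L(\cos\theta)=\frac{\sin^2(L\theta/2)}{L^2\sin^2(\theta/2)},\qquad p_L(t)=\Big(\frac{t\,\mathsf F_L(t)}{z\,\mathsf F_L(z)}\Big)^q .
\]
Then $\mathsf F_1=1$ and $\mathsf F_{2L}=\mathsf F_L(1+\mathsf C_L)/2$. Let $L_*$ be the largest power of $2$ with $L_*h\le c$, where $c$ is so small that $\mathsf F_L(z)$ and $\mathsf C_L(z)$ are within $1/2$ of $1$ for $L\le L_*$. Telescoping gives
\[
p_*(t):=\frac{1-p_{L_*}(t)^2}{z-t}=\sum_{m<2q}z^{-m-1}t^m+\sum_{L=1,2,4,\dots,L_*/2}p_L(t)^2w_L(t),
\]
where
\[
w_L(t)=\frac1{z-t}\Big(1-\Big(\frac{1+\mathsf C_L(t)}{1+\mathsf C_L(z)}\Big)^{2q}\Big).
\]
This is a polynomial of degree $O(L)$. It is $O(L^2)$ on $[-1,1]$, because $\mathsf C_L=O(1)$ and $\mathsf C_L'=O(L^2)$ within distance $L^{-2}$ of this interval.

Put $s=Lh$. Since $\mathsf F_L(t)\le C/(1+L^2(1-t))$ on $[-1,1]$, \eqref{eq:beta} yields $|p_L(\beta_l)|\le C(1+sl)^{-q/2}$. The kernel of the projection on $\cH_l$ has derivatives of order $i$ bounded by $C(1+l)^{d-1+i}$. Summing over $l$, we see that $A=p_L(T)$ and $A'=\gamma s^{-2}(w_Lp_L)(T)$ satisfy the derivative bounds. They have range $Cs$, as polynomials of degree $O(L)$ in $T$.

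Finally, $G=p_*(T)-p_*(\beta_\ell)\Pi^2+p_{L_*}(T)\,G\,p_{L_*}(T)$. The last two terms have the required form with $s=1$, since $\gamma p_*(\beta_\ell)$ and the eigenvalues of $\gamma G$ are bounded.
\end{proof}

\section{Some estimates at the scale of the window}\label{sec:local}

\subsection{Effect of an additional point}

For a function $F$ of the configuration, let $D_wF=F(\cX+\delta_w)-F(\cX)$. For a kernel $K$, let
\[
\|K\|_*=\sup_x\int|K(x,y)|\,(\mu+n^{-1}\cX)(dy)+\sup_y\int|K(x,y)|\,\mu(dx).
\]

\begin{lemma}\label{le:shell}
The following bounds hold, also with $r_{k-1}$ in place of $r$.
\begin{itemize}
\item[i.] $\sup|r-h|\prec\eps h$ and $\|S\|_*\prec\eps$.
\item[ii.] $\sup_{j,x}\ n\,\mu\{y:\cX(B_{xy})=j\text{ or }\cX(B_{yx})=j\}\prec1$.
\item[iii.] $\sup_w\|D_wS\|_*\prec\eps^2$.
\item[iv.] For each $x$ and each deterministic $|f|\le1$, $S\eta f(x)\prec k^{-3/4}$. The same holds for the configuration $\cX+\delta_x$.
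\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:VC}, $n\mu(B(x,r(x)))=k+O_\prec(\sqrt k)$ simultaneously for all $x$. Applying \eqref{eq:VC} to the annulus between the radii $h$ and $r(x)$ gives i. and iv. The latter is the classical estimate of Bahadur \cite{Bahadur}.

The balls $B_{xy}$ increase with $\rho(x,y)$. The balls $B_{yx}$ also increase when $y$ moves away from $x$ along a fixed geodesic. In polar coordinates around $x$, $\mu(dy)$ is the product of the uniform law of the direction and of $dm$, where $m=\mu(B_{xy})=\mu(B_{yx})$. In each direction, the values of $m$ for which one of the two counts equals $j$ form an interval. Its length is the measure of a difference of two balls that contains no point of $\cX$. This is $\prec1/n$ by \eqref{eq:VC}, which proves ii.

If $D_wS(x,y)\ne0$, then $\cX(B_{xy})=k-1$. For given $x$, the points $y\in\cX$ with this property lie on one sphere around $x$, so their number is $\prec1$. Together with ii., this gives iii.
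\end{proof}

We say that a random function $F$, of one or two variables, has \emph{order} $j$ if
\[
\sup|F|\prec\eps^j\qquad\text{and}\qquad\sup_w\sup|D_wF|\prec\eps^{j+1}.
\]

\begin{lemma}\label{le:order}
\begin{itemize}
\item[i.] Orders add under products. The functions $Y$, $T\eta f$ for deterministic $|f|\le1$, and $(x,y)\mapsto h^d(ET)(x,y)$ have order $1$.
\item[ii.] The operators $T$, $\Sigma$, $T\eta$, $E$ preserve the order. Their norms on bounded functions are $\prec1$.
\item[iii.] The operators $S$, $S^*$, $S\eta$, $E-T\eta$, $ET$, $ET\eta$ and $ET^mE$, $m\ge0$, raise the order by one. Their norms are $\prec\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the rule $D_w(FF')=(D_wF)F'+FD_wF'+D_wF\,D_wF'$. The statements on $Y,T,\Sigma,T\eta,S,S^*,S\eta$ follow from Lemma \ref{le:shell} and \eqref{eq:VC}. Indeed, when $D_w$ acts on $\eta$ it produces $n^{-1}\delta_w$, and $n^{-1}T$ and $n^{-1}S$ are bounded by $\eps^2$. This also covers $E$ and $E-T\eta$.

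Next, $(T\eta T)(x,y)=(n/k)^2\,\eta(B(x,h)\cap B(y,h))$, so $h^dT\eta T$ has order $1$ by \eqref{eq:VC}. The same holds for $h^d(E-T\eta)T$, and hence for $h^dET$. This kernel has range $3h$, which gives the claims on $ET$, $ET\eta$ and $ET^mE$ for $m\ge1$. Lastly, $EE=ET\eta+E(E-T\eta)$.
\end{proof}

In $L^2$, an integration against $\eta$ gains one more factor $\eps$.

\begin{lemma}\label{le:gain}
Let $F,F'$ have orders $j,j'$, and let $F$ vanish outside a deterministic ball of radius $Ch$. Then
\begin{gather}
h^{-d}\int F\,d\eta\prec_2\eps^{j+1},\label{eq:g1}\\
h^{-d}\langle F,EF'\rangle\prec_2\eps^{j+j'+1},\label{eq:g2}\\
h^{-d}\langle F,S\eta F'\rangle\prec_2\eps^{j+j'+2}.\label{eq:g3}
\end{gather}
With one factor $\eps$ less, these bounds hold with $\prec$.
\end{lemma}

\begin{proof}
With the Skorokhod integral $\bI$ of Appendix \ref{app},
\[
n\int F\,d\eta=\bI(F)+\sum_{x\in\cX}(D_xF)(x;\cX-\delta_x).
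\]
By \eqref{eq:iso}, $\EE|\bI(F)|^2\prec k\eps^{2j}+k^2\eps^{2j+2}$. The sum has $\prec k$ nonzero terms, and their maximum is $\prec\eps^{j+1}$ by the Mecke formula. Dividing by $nh^d\asymp k$ gives \eqref{eq:g1}. The other two bounds follow, since $\langle F,T\eta F'\rangle=\int(TF)F'd\eta$ and $\langle F,S\eta F'\rangle=\int(S^*F)F'd\eta$. The last claim only uses the bounds on suprema.
\end{proof}

\subsection{Products of perturbations}

A \emph{test pair at scale} $s\in[h,1]$ is a pair of deterministic functions $(g,f)$, with $g$ supported in a ball of radius $s$, such that
\[
|g|\le s^{-d},\quad|\nabla g|\le s^{-d-1},\qquad|f|\le1,\quad|\nabla f|\le s,\quad|\nabla^2f|\le1 .
\]

\begin{definition}\label{def:type}
Let $b\le a$. A random operator $V$ has \emph{type $(a,b)$ at scale $s$} if the following hold.
\begin{itemize}
\item[i.] $\langle g,Vf\rangle$ is unchanged when one isometry is applied to $g$, $f$ and $\cX$.
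\item[ii.] It depends only on the restrictions of $f$ and $\cX$ to the $Cs$-neighborhood of the support of $g$.
\item[iii.] For all test pairs at scale $s$, the variable $X=\gamma^{-1}\langle g,Vf\rangle$ satisfies $\EE X\prec b$ and
\[
X-\EE X\prec_2b\,(h/s)^{d/2-1},\qquad X-\EE X\prec b\,(h/s)^{d/2-1}+a\,(h/s)^{d-1}.
\]
\end{itemize}
\end{definition}

At scale $h$, condition iii. means that $X\prec a$ and $X\prec_2b$. By a partition of unity, $g$ may be supported in any ball $B(o,Cs)$. By ii., we may then replace $f$ by $f(o)+\chi\,(f-f(o))$, with a cutoff $\chi$ at scale $s$. So the bounds on $f$ are only needed on a ball $B(o,C's)$.

A \emph{word with $j$ letters} is an operator $ET^{m_1}E\cdots T^{m_{j-1}}E$, with $0\le m_i<2q$.

\begin{lemma}\label{le:words}
At scale $h$:
\begin{itemize}
\item[i.] a word with $j$ letters has type $(\eps^{\lceil j/2\rceil},\eps^{\lceil j/2\rceil})$, and $Q$ has type $(\eps,\eps)$;
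\item[ii.] $R$ and the words with two letters have type $(\eps,\eps^2)$;
\item[iii.] the words with at least three letters have type $(\eps^2,\eps^3)$;
\item[iv.] $ET^mE-QT^mQ-\ind_{m=0}\,T\eta R$ has type $(\eps^2,\eps^{21/8})$.
\end{itemize}
\end{lemma}

\begin{proof}
Invariance and locality are clear. Take a test pair $(g,f)$ around a point $o$. After a cutoff, $f_0=(f-f(o))/\gamma$ and $f_1=\Sigma f_0+\zeta\alpha_nf$ are bounded and $C/h$-Lipschitz. By \eqref{eq:P1} and \eqref{eq:R}, we may use the expressions
\begin{align}
\gamma^{-1}Ef&=(T\eta+S+S\eta)f_0+\zeta Yf,\qquad\gamma^{-1}Qf=T\eta f_0-\xi f_1,\label{eq:Ef}\\
\gamma^{-1}Rf&=H+O_\prec(\eps^2),\qquad H=S\eta f_0-f_1\,S\eta1,\label{eq:Rf}
\end{align}
where the error is uniform. The two functions in \eqref{eq:Ef}, and $H$, have order $1$.

\emph{i. and ii.} Each further pair of letters raises the order by one, which gives i. Claim ii. follows from \eqref{eq:Rf} and \eqref{eq:g3} for $R$, and from \eqref{eq:g2} for two letters.

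\emph{iii.} With at least four letters, the leftmost $E$ acts on a function of order $2$, and \eqref{eq:g2} applies. With three letters, split the middle one as $(E-T\eta)+T\eta$. The first part is treated in the same way. The second gives $\int g'F\,d\eta$, where $F$ has order $1$ and $g'=(ET^{m_1+1})^*g$. Since $h^dg'$ has order $1$, \eqref{eq:g1} applies.

\emph{iv.} The operator is the sum of $ET^mR-\ind_{m=0}T\eta R$ and $RT^mQ$. In the first one, the factor on the left of $R$ has norm $\prec\eps$. So we may replace $\gamma^{-1}Rf$ by $H$, at a cost $\prec\eps^3$. If $m\ge1$, we obtain $\langle(ET^m)^*g,H\rangle$. If $m=0$, we obtain
\[
\langle S^*g+\gamma\zeta Yg,H\rangle+\int(S^*g)H\,d\eta .
\]
By \eqref{eq:g3} and \eqref{eq:g1}, all these terms are $\prec\eps^2$ and $\prec_2\eps^3$.

For $RT^mQ$, let $F=\gamma^{-1}T^mQf$, which has order $1$, and apply \eqref{eq:R} to $F$. All terms are $\prec\eps^2$. Tested against $g$, all but the third are $\prec_2\eps^3$, by \eqref{eq:g3} and $Y-\alpha_nS1\prec\eps^2$. Outside a negligible event, the third satisfies, for any $\delta>0$,
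\begin{equation}\label{eq:third}
|SF-(S1)\Sigma F|(x)\le\frac Ch\int_{|t-h|\le n^\delta\eps h}|(\Sigma_t-\Sigma)F(x)|\,dt .
\end{equation}
As $T$ commutes with $\Sigma_t$, it is enough to bound the integrand for $m=0$. Let $\tau=|t-h|/h$, and let $p(w)$ be the proportion of the points $y\in\partial B(x,h)$ such that $|\rho(y,w)-h|\le\tau h$. By \eqref{eq:Ef},
\[
(\Sigma_t-\Sigma)F(x)=\frac nk\int K\,d\eta,\qquad|K|\le C(p+\tau)\ind_{B(x,3h)},
\]
with $K$ deterministic. Fubini's theorem gives $\int p\,d\mu\le C\tau h^d$. By the spherical law of cosines, the condition on $y$ confines the cosine of the angle at $x$ between $y$ and $w$ to an interval of length $C\tau h/\rho(x,w)$. Since $d\ge2$, this gives $p(w)\le C(\tau h/\rho(x,w))^{1/2}$, and then $\int p^3d\mu\le C\tau^{3/2}h^d$. By the Cauchy--Schwarz inequality, $\int|K|^2d\mu\le C\tau^{5/4}h^d$. Bernstein's inequality yields $(\Sigma_t-\Sigma)F(x)\prec\eps\tau^{5/8}+\eps^2$. Hence \eqref{eq:third} is $\prec\eps^{21/8}$.
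\end{proof}

\section{Approximation of the Schur complement}\label{sec:global}

We prove Proposition \ref{pr:reduction} in three steps, and then Proposition \ref{pr:quadratic}.

\subsection{Step I: change of scale}

\begin{lemma}\label{le:coarse}
If $V$ has type $(a,b)$ at scale $s$, then it has type $(a,b)$ at every scale $t\in[s,1]$.
\end{lemma}

\begin{proof}
Let $(g,f)$ be a test pair at scale $t$. Let $\chi_y$ be a smooth radial bump of radius $s$ around $y$, with integral $1$. Then
\[
X=\gamma^{-1}\langle g,Vf\rangle=\int\gamma^{-1}\langle g\chi_y,Vf\rangle\,\mu(dy),
\]
where $y$ ranges over a ball of radius $2t$. Up to a constant, $(t^dg\chi_y,(s/t)f)$ is a test pair at scale $s$. Cut the ball into $O((t/s)^d)$ cells of diameter at most $s$. The contribution of a cell satisfies the bounds of Definition \ref{def:type} at scale $s$, multiplied by $(s/t)^{d-1}$, and it depends only on the points within distance $Cs$ of the cell. By \eqref{eq:Ros},
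\[
X-\EE X\prec_2(t/s)^{d/2}(s/t)^{d-1}\,b\,(h/s)^{d/2-1}=b\,(h/t)^{d/2-1},
\]
and $X-\EE X\prec b\,(h/t)^{d/2-1}+a\,(h/t)^{d-1}$.

For the mean, let $f_y(x)=\nabla f(y)\cdot x$, and write
\[
\langle g\chi_y,Vf\rangle=g(y)\langle\chi_y,Vf_y\rangle+\langle(g-g(y))\chi_y,Vf_y\rangle+\langle g\chi_y,V(f-f_y)\rangle .
\]
The geodesic symmetry about $y$ preserves $\chi_y$ and changes the sign of $f_y$, so the first term is centered. In the second, $g-g(y)$ gains the factor $s/t$ that $f_y$ loses. In the third, $|\nabla(f-f_y)|\le Cs$ within distance $Cs$ of $y$. So the last two terms have means $\prec\gamma bt^{-d}$, and $\EE X\prec b$.
\end{proof}

\subsection{Step II: products across scales}

\begin{lemma}\label{le:chain}
Let $V_1,\dots,V_p$ have types $(a_i,b_i)$ at scale $h$, and let $i_0\le p$. Then $V_1G_{\iota_1}V_2\cdots G_{\iota_{p-1}}V_p$ has type $\big(\prod_ia_i,\ b_{i_0}\prod_{i\ne i_0}a_i\big)$ at scale $1$.
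\end{lemma}

\begin{proof}
Suppose that $V,V'$ have types $(a,b),(a',a')$ at the scale $s$ of $G_\iota$. For a test pair at scale $s$,
\[
\gamma^{-1}\langle g,VG_\iota V'f\rangle=s^{-d}\int X_yX_y'\,\mu(dy),
\]
where $X_y=\gamma^{-1}\langle g,Vs^{d+2}A_\iota(\cdot,y)\rangle$ and $X'_y=\gamma^{-1}\langle A'_\iota(y,\cdot),V'f\rangle$. The integral is over a ball of radius $Cs$, and both factors involve test pairs at scale $s$, up to constants. As $d\ge2$, we have $X'_y\prec a'$ and $X_y'-\EE X_y'\prec a'(h/s)^{d/2-1}$. The identity
\[
X_yX_y'-\EE X_y\,\EE X_y'=(X_y-\EE X_y)X_y'+\EE X_y\,(X_y'-\EE X_y')
\]
shows that $VG_\iota V'$ has type $(aa',ba')$ at scale $s$. The same argument applies to $V'G_\iota V$.

We now prove, by induction on $p$, that the product has the announced type at the largest scale $s$ occurring in it. Cut it at a factor $G_\iota$ of scale $s$. The induction hypothesis and Lemma \ref{le:coarse} bring both sides to scale $s$, and the preceding paragraph applies. A last use of Lemma \ref{le:coarse} gives the result.
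\end{proof}

\subsection{Step III: proof of Proposition \ref{pr:reduction}}

\begin{remark}\label{rk:transfer}
Let $X(\zeta)$ be a random operator on $\cH_\ell$ which is holomorphic in $\zeta$, real for real $\zeta$, and equivariant under isometries. Suppose that $\EE X\to0$ and $X-\EE X\prec k^{-\delta}\sigma_n$ for some $\delta>0$, uniformly near $\cD$. Then $X\simeq0$. Indeed, $\EE X$ is scalar by Schur's lemma, and Cauchy's formula gives the same bound for the supremum over $\cD$. Conditioning on $\cX(\Sp)=n$ multiplies $L^p$ norms by at most $Cn^{1/(2p)}$, so it preserves $\prec$.
\end{remark}

We first truncate the Neumann series. By Lemma \ref{le:scales}, $(GE)^j$ is a combination, with bounded coefficients, of $O(\log^jn)$ terms
\[
T^mV_0G_{\iota_1}V_1\cdots G_{\iota_p}V_p .
\]
Here the $V_i$ are words with $j$ letters in total, and $T^mV_0$ may be absent. By Lemma \ref{le:order}, a word with $i$ letters has norm $\prec\eps^{\lfloor i/2\rfloor}$. We use this for $V_0$ and $V_p$.

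If $p\ge2$, let $V=V_1G_{\iota_2}\cdots V_{p-1}$, with $i$ letters in total. After division by $h^{-C(d)}$, the functions $A_{\iota_1}'(y,\cdot)$ and $A_{\iota_p}(\cdot,y')$ satisfy the bounds of a test pair at scale $1$. By Lemmas \ref{le:words} and \ref{le:chain}, the kernel of $A'_{\iota_1}VA_{\iota_p}$ is thus $\prec h^{-2C(d)}\eps^{i/2}$ at each $(y,y')$. Its integral over $(y,y')$ bounds $\|G_{\iota_1}VG_{\iota_p}\|$, up to another fixed power of $h$. Altogether,
\[
\|(GE)^j\|\prec n^{C_1}\eps^{j/2},
\]
where $C_1$ \emph{does not depend on $j$}. By Cauchy's formula, this also holds for the supremum over $\cD$. By Assumption \ref{hyp}, we can fix $J\ge2$ with $\eps^{J/2}\le n^{-2C_1-3}$. Outside a negligible event, $I-GE$ is then invertible and
\[
M=\gamma^{-1}\sum_{j<J}\Pi E(GE)^j\Pi+O(n^{-1}).
\]

Expand this finite sum into products $V_1G_{\iota_1}\cdots V_p$ of words. Write $E=Q+R$ for the words with one letter. When $p=1$ and the word has two letters, split it as in Lemma \ref{le:words} iv. The terms $Q$, $R$, $z^{-1}T\eta R$, $z^{-m-1}QT^mQ$ and $QG_\iota Q$ add up to $M_1+M_2+M_3$. Every other term is one of the following:
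\begin{itemize}
\item a single operator from Lemma \ref{le:words} iii. or iv.;
\item a product with $p=2$ in which one factor has type $(\eps,\eps^2)$;
\item a product with $p\ge3$.
\end{itemize}
By Lemma \ref{le:chain}, each has type $(\eps^2,\eps^{21/8})$ at scale $1$. So their total contribution $X$ to $M$ satisfies $\EE X\to0$ and
\[
X-\EE X\prec k^{-21/16}h^{d/2-1}+k^{-1}h^{d-1}\le\frac{C}{\sqrt n}\big(k^{-1/16}\vartheta_n+k^{-1/2}\big).
\]
Remark \ref{rk:transfer} concludes the proof.\hfill$\Box$

\subsection{Proof of Proposition \ref{pr:quadratic}}

Write $Q=\int Q_w\,\eta(dw)$, where $Q_wf(x)=T(x,w)\big(f(w)-\Sigma f(x)-\gamma\zeta\alpha_nf(x)\big)$ is deterministic. Let $G'$ be one of the terms of Lemma \ref{le:scales} and $s$ its scale, with $s=h$ for the powers of $T$. Its contribution to an entry of $M_2$ is $\iint H\,d\eta\,d\eta$, where
\[
H(y,w)=H^{\phi,\psi}(y,w)=\gamma^{-1}\langle\phi,Q_yG'Q_w\psi\rangle,\qquad\phi,\psi\in\cH_\ell .
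\]
This vanishes unless $\rho(y,w)\le Cs$. Let $o$ be a midpoint of $y$ and $w$. For arbitrary smooth $\phi,\psi$, we claim that
\begin{equation}\label{eq:H}
|H^{\phi,\psi}(y,w)|\le Ch^{-1}s^{-d}\,\sup(|\phi|+s|\nabla\phi|)\,\sup(|\nabla\psi|+h|\psi|),
\end{equation}
with suprema over $B(o,Cs)$. Normalize both suprema to $1$. Then $|Q_w\psi|\le Ch^{1-d}\ind_{B(w,h)}$, which gives \eqref{eq:H} for the powers of $T$. If $G'=G_\iota$, the function $F=G_\iota Q_w\psi$ has derivatives of order $i\le2$ bounded by $Ch^{-1}s^{2-d-i}$. The first order terms cancel in the Taylor expansion of $\langle\phi,Q_yF\rangle$ at $y$, so
\[
|\langle\phi,Q_yF\rangle|\le Ch^2\big(\sup|\nabla^2F|+s^{-1}\sup|\nabla F|+\sup|F|\big),
\]
and \eqref{eq:H} follows.

Let $\psi_o(x)=\nabla\psi(o)\cdot x$. By \eqref{eq:H} and bilinearity, $H^{\phi,\psi}=\phi(o)H^{1,\psi_o}+O(h^{-1}s^{1-d})$, both at $(y,w)$ and at $(w,y)$. The geodesic symmetry about $o$ exchanges $y$ and $w$ and changes the sign of $\psi_o$. Hence $H^{1,\psi_o}(y,w)=-H^{1,\psi_o}(w,y)$. The symmetrization $\widetilde H$ of $H$, which defines the same statistic, therefore satisfies
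\[
\|\widetilde H\|_\infty\le Ch^{-1}s^{1-d}\le Ch^{-d},\qquad\|\widetilde H\|_{L^2}\le Ch^{-1}s^{1-d/2}\le Ch^{-d/2}.
\]
For the i.i.d. sample, the statistic equals $n^{-2}\sum_{i,j}\overline H(X_i,X_j)$, where $\overline H$ is $\widetilde H$ centered in each variable. Its mean is $O(n^{-1}h^{-d})=O(1/k)$. Its standard deviation is at most
\[
C\big(n^{-1}h^{-d/2}+n^{-3/2}h^{-d}\big)=O\big((nk)^{-1/2}\big).
\]
We sum over the $O(\log n)$ terms $G'$, and conclude by Schur's lemma and Cauchy's formula.\hfill$\Box$

\section{Fluctuations due to the one-way edges}\label{sec:edges}

\subsection{Proof of Proposition \ref{pr:M3}}

The field $\bb_j$ is a gradient. This is the formula for the gradient of the distance to a measure \cite{CCM}. Let
\[
\Psi_j(x)=\sum_{y\in\cX}\big(\ind_{\rho(x,y)\le r_j(x)}-\ind_{\rho(x,y)\le h}\big)(x\cdot y-\cos h).
\]
When the truncation of $r_j$ is nowhere active,
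\[
\Psi_j(x)=\max_{\mathcal Y\subset\cX,\ |\mathcal Y|=j}\ \sum_{y\in\mathcal Y}(x\cdot y-\cos h)-\sum_{y\in\cX}(x\cdot y-\cos h)_+ .
\]
So $\Psi_j$ is Lipschitz and $\nabla\Psi_j=\bb_j$ almost everywhere. Lemma \ref{le:shell} gives
\begin{equation}\label{eq:b}
\Psi_j(x)\prec\sqrt k\cdot\eps h^2=h^2,\qquad\bb_j(x)\prec hk^{1/4},
\end{equation}
where the second bound uses that $y-(x\cdot y)x$ has mean zero on each sphere around $x$.

Let $\phi,\psi\in\cH_\ell$ and $v=\phi\nabla\psi$. On $B(x,2h)$, we have $\psi(y)-\Sigma\psi(x)=\nabla\psi(x)\cdot y+O(h^2)$. Also, $(\Sigma_t-\Sigma)\psi=O(h|t-h|)$ for $t\le 2h$. So \eqref{eq:R} and Lemma \ref{le:shell} give
\[
\gamma^{-1}R\psi(x)=\frac1{\gamma k}\nabla\psi(x)\cdot\bb_k(x)+\Omega(x),\qquad\Omega(x)\prec k^{-3/4},
\]
where $\Omega(x)$ depends only on the points in $B(x,2h)$. The bounds on $\Omega$ and $\bb_k$ also hold for $\cX+\delta_x$. By the Mecke formula, they hold for the maximum over $x\in\cX$.

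Put $\beta=\beta_\ell/z$. As $T\phi=\beta_\ell\phi$, we have $\langle\phi,M_3\psi\rangle=\gamma^{-1}\int\phi\,R\psi\,(d\mu+\beta\,d\eta)$. After an integration by parts, outside a negligible event,
\[
\langle\phi,M_3\psi\rangle-\beta Z_n(v)=\int\phi\,\Omega\,(d\mu+\beta\,d\eta)-\int\frac{(1-\beta)\Psi_k+\beta\Psi_{k-1}}{\gamma k}\,\mathrm{div}\,v\,d\mu .
\]
Cut $\Sp$ into $O(h^{-d})$ cells of diameter at most $h$. Each contributes $\prec h^dk^{-3/4}$ to the right-hand side. So its mean is $\prec k^{-3/4}$. By \eqref{eq:Ros}, its fluctuation is $\prec h^{d/2}k^{-3/4}\asymp n^{-1/2}k^{-1/4}$. Remark \ref{rk:transfer} applies.\hfill$\Box$

\subsection{Computation of the variance}

\begin{lemma}\label{le:var}
For the Poisson process, $Z_n(v)$ is centered and uncorrelated with $\int F\,d\eta$ for every deterministic bounded $F$. Moreover, $n\,\vartheta_n^{-2}\,\EE Z_n(v)^2\to\int|v|^2d\mu$.
\end{lemma}

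\begin{proof}
Let
\[
u(x,y)=(v(x)\cdot y)\,\big(\ind_{\cX(B_{xy})\le k-2}-\ind_{\rho(x,y)\le h}\big)\,\ind_{h/2<\rho(x,y)\le2h}.
\]
Then $|u|\le Ch$ and $\int u(x,y)\mu(dy)=0$. By \eqref{eq:Sk}, $\bI(u(x,\cdot))=v(x)\cdot\bb_{k-1}(x)$. Since $\bb_{k-1}(x;\cX-\delta_x)=\bb_k(x;\cX)$ for $x\in\cX$, we get
\[
\gamma nk\,Z_n(v)=\bI^2(u).
\]
By duality, this variable is orthogonal to constants and to linear statistics. Its variance is the sum of the three terms of \eqref{eq:iso2}.

\emph{First term.} We have $v(y)\cdot x=-v(x)\cdot y+O(h^2)$ for $\rho(x,y)\le2h$. So the first term is
\[
\frac{n^2}2\iint(v(x)\cdot y)^2\,\PP\big(\ind_{\cX(B_{xy})\le k-2}\ne\ind_{\cX(B_{yx})\le k-2}\big)\,d\mu\,d\mu+O(nh^3\sqrt k).
\]
Write $n\mu(B_{xy})=k+t\sqrt k$. After subtracting their mean and dividing by $\sqrt k$, the two counts converge in law to standard Gaussian variables $U,U'$ with correlation $\kappa_d$. The probability above tends to the probability that $-t$ lies between $U$ and $U'$. It is at most $C/(1+t^2)$ by Chebyshev's inequality. Its integral over $t$ thus tends to $\EE|U-U'|=2\sqrt{(1-\kappa_d)/\pi}$. The mean of $(v(x)\cdot y)^2$ over directions is $|v(x)|^2\sin^2\rho(x,y)/d$. So the first term is
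\begin{equation}\label{eq:mainvar}
nh^2\sqrt k\,\Big(\frac1d\sqrt{\frac{1-\kappa_d}{\pi}}\int|v|^2d\mu+o(1)\Big).
\end{equation}

\emph{Second term.} We have $|D_wu(x,y)|\le Ch\ind_{\cX(B_{xy})=k-2}$. By Lemma \ref{le:shell} ii., the second term is $\prec nh^2$.

\emph{Third term.} Let $J_{xy}=\ind_{\cX(B_{xy})=k-2}-\ind_{\cX(B_{xy})=k-3}$. Then $D_{x'}D_{y'}u(x,y)$ is $J_{xy}$ times a deterministic factor, which is $O(h)$ and vanishes unless $\rho(x,x')\le2h$. The third term is therefore at most
\[
Ch^2n^4\int\ind_{\rho(x,x')\le2h}\,\big|\EE[J_{xy}J_{x'y'}]\big|\,d\mu^{\otimes4}.
\]
Fix a small $\delta>0$. Up to a negligible error, we may restrict both radii to be within $n^\delta\eps h$ of $h$. By Lemma \ref{le:shell} ii., the region $\rho(x,x')\le4n^\delta\eps h$ contributes $\prec h^2n^2(n^\delta\eps h)^d\le Cn^{1+d\delta}h^2$.

In the remaining region, both $B_{xy}\setminus B_{x'y'}$ and $B_{x'y'}\setminus B_{xy}$ have $n\mu$-measure at least $ck\rho(x,x')/h$. Given the number of points in the intersection, $J_{xy}$ and $J_{x'y'}$ are independent. By Fourier inversion, two consecutive probabilities of a Poisson law with mean $m$ differ by at most $C/m$. Hence $|\EE[J_{xy}J_{x'y'}]|\le Ch^2/(k\rho(x,x'))^2$, and this region contributes at most
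\[
Ch^2n^2(n^\delta\sqrt k)^2\int_{\eps h\le\rho(x,x')\le2h}\frac{h^2}{k^2\rho(x,x')^2}\,\mu(dx')\le Cn^{1+2\delta}h^2\log k .
\]
The last two terms are thus $o(nh^2\sqrt k)$. Dividing \eqref{eq:mainvar} by $(\gamma nk)^2$ gives the result.
\end{proof}

\subsection{Proof of Proposition \ref{pr:clt}}

We start with the Poisson process, and assume that $\liminf\vartheta_n>0$. Then $k\le Cn^{4/(3d+4)}\le Cn^{2/5}$. The variable $\sqrt n\int F\,d\eta+\sqrt n\,\vartheta_n^{-1}Z_n(v)$ is a sum over $O(h^{-d})$ cells, whose terms have a dependency graph of bounded degree. By Bernstein's inequality and \eqref{eq:b}, each term is $\prec k/\sqrt n\le Cn^{-1/10}$. So the cumulant of order $j$ is $\prec n^{1-j/10}$, and tends to $0$ for $j\ge11$. The first two cumulants converge by Lemma \ref{le:var}. By \cite[Theorem 1]{Janson}, a sequence whose first two cumulants converge, and whose cumulants of all sufficiently large orders tend to $0$, has a Gaussian limit. The two processes therefore converge jointly to $(\mathsf B_0,\mathsf W)$, where $\mathsf B_0$ is a scalar white noise independent of $\mathsf W$.

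We pass to the i.i.d. sample by the conditioning method of Le Cam \cite{LeCam}. Let $\mathcal C$ be a cap. The law of the sample restricted to $\mathcal C^c$ has a density with respect to that of the Poisson process. At a configuration with $j$ points, it equals $\PP(\cX(\mathcal C)=n-j)/\PP(\cX(\Sp)=n)$. By the local limit theorem, this is
\begin{equation}\label{eq:density}
\mu(\mathcal C)^{-1/2}\exp\big(-t^2/(2\mu(\mathcal C))\big)+o(1),\qquad t=\sqrt n\,\eta(\mathcal C^c),
\end{equation}
uniformly in $j$. In particular, the density is bounded. Writing $v$ as a sum of two fields that each vanish near a cap, we obtain the $L^2$ bound from Lemma \ref{le:var}, with no condition on $\vartheta_n$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ near $\mathcal C$ and to $1$ outside a cap of twice the radius. Apply the Poisson limit to $\chi F$, $\ind_{\mathcal C^c}$ and $\chi v$, and weight it by \eqref{eq:density}. The limiting weight is the density of the restriction of $\mathsf B$ to $\mathcal C^c$ with respect to that of $\mathsf B_0$, and it does not involve $\mathsf W$. This proves the convergence for $\chi F$ and $\chi v$.

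It remains to let $\mathcal C$ shrink to a point. The normalized contribution of $(1-\chi)F$ has variance at most $\int(1-\chi)^2F^2d\mu$. By Lemma \ref{le:var}, and \eqref{eq:density} for the hemisphere opposite to $\mathcal C$, that of $(1-\chi)v$ has asymptotic second moment at most $C\int(1-\chi)^2|v|^2d\mu$. Both bounds tend to $0$.\hfill$\Box$

\section{Convergence of the eigenvalues}\label{sec:end}

\subsection{Proof of Theorem \ref{th:main}}

For $\phi,\psi\in\cH_\ell$,
\[
\langle\phi,M_1\psi\rangle=\int\gamma^{-1}\Big(\beta_\ell\,\phi\psi-\big(P_\ell(\cos h)+\gamma\zeta\alpha_n\big)T(\phi\psi)\Big)d\eta .
\]
We have $(\beta_\ell-P_\ell(\cos h))/\gamma\to2\lambda_\ell/d$, and $(T-I)/\gamma\to\Delta$ on smooth functions. So the integrand, which is affine in $\zeta$, converges uniformly to $\frac{2\lambda_\ell-\alpha\zeta}{d}\phi\psi-\Delta(\phi\psi)$. By Propositions \ref{pr:reduction}--\ref{pr:clt}, there are functions $m_n$ as in the definition of $\simeq$ such that $\sigma_n^{-1}(M-m_nI)$ converges in law, uniformly on $\cD$. The limit is an affine function of $\zeta$, equal to $\Xi_\vartheta$ at $\zeta=\lambda_\ell$.

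Since $\vartheta_n^2/n\le Ck^{-5/2}$, we have $\sigma_n\to0$, and $M\to0$ uniformly in probability. Take for $\cD$ a large closed disc from which small open discs around the $\lambda_l$, $l\ne\ell$, are removed. By Rouch\'e's theorem applied to \eqref{eq:Schur}, with probability tending to one, $\cL_n$ has exactly $N_\ell$ eigenvalues in $\cD$, and they converge to $\lambda_\ell$. This holds for every $\ell\ge0$, so these eigenvalues form the group $\cZ_{n,\ell}$.

The function $(1-\beta_\ell)/\gamma-\zeta-m_n(\zeta)$ has a unique zero $\lambda_n^*$ near $\lambda_\ell$. This zero is real and tends to $\lambda_\ell$, and $m_n'\to0$ uniformly near $\lambda_\ell$. Substitute $\zeta=\lambda_n^*+\sigma_nw$ in the Schur complement \eqref{eq:Schur} and divide by $\sigma_n$. The determinant converges in law to $\det(-wI-\Xi_\vartheta)$, locally uniformly in $w$. By Hurwitz's theorem, its $N_\ell$ zeros converge in law to the spectrum of $-\Xi_\vartheta$, which has the same law as $\Xi_\vartheta$.\hfill$\Box$

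\subsection{Proof of Corollary \ref{cor:threshold}}

Let $\mathcal V$ be the space of the symmetric matrices $\big(\int F\phi_i\phi_j\,d\mu\big)_{i,j}$ with $F\in\cH_{2\ell}$. We claim that it contains a matrix with simple spectrum. Take an element with the largest number of distinct eigenvalues, and suppose that one of its eigenspaces contains orthonormal $\phi,\psi$. By first order perturbation theory, every element of $\mathcal V$ is scalar when compressed to this eigenspace. So $(\phi+i\psi)^2$ is orthogonal to $\cH_{2\ell}$. As a homogeneous polynomial of degree $2\ell$, it is then divisible by $|x|^2$. Since $|x|^2$ is irreducible over $\mathbb C$ in three or more variables, it divides the nonzero harmonic polynomial $\phi+i\psi$, which is impossible.

The supports of the laws of $\Gamma$ and $\Theta$ are linear spaces. The first contains $\mathcal V$, because $(2-\alpha)\lambda_\ell/d+\lambda_{2\ell}>0$. The second consists of the matrices $\big(\int\phi_i\,v\cdot\nabla\phi_j\,d\mu\big)_{i,j}$. It contains $\mathcal V$, since
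\[
\int\phi_i\nabla F\cdot\nabla\phi_j\,d\mu=\frac{\lambda_{2\ell}}2\int F\phi_i\phi_j\,d\mu,\qquad F\in\cH_{2\ell}.
\]
Taking for $v$ the generator of a rotation, we see that it also contains a nonzero antisymmetric matrix.

The discriminant is thus a nonzero polynomial on the support of $\Xi_\vartheta$, and $\Xi_\vartheta$ has simple spectrum almost surely. Among multisets invariant under conjugation, the number of real points is locally constant at those that are simple. By Theorem \ref{th:main}, $\PP(\cZ_{n,\ell}\subset\R)$ converges to the probability that $\Xi_\vartheta$ has real spectrum. This is $1$ if $\vartheta=0$. If $\vartheta>0$, it lies in $(0,1)$, because the support contains both a matrix with simple real spectrum and a matrix with a nonreal eigenvalue. The equivalence follows by passing to subsequences along which $\vartheta_n$ converges.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:ginibre}}

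The case $\vartheta=0$ is already known, so let $\vartheta>0$. Put $N=d+1$ and $\phi_i=\sqrt N\,x_i$. The law of $\Xi_\vartheta$ is invariant under conjugation by $O(N)$. The scalar, traceless symmetric and antisymmetric matrices form three inequivalent irreducible representations. So the three corresponding components of $\Xi_\vartheta$ are independent and isotropic.

Up to a deterministic factor and a random real multiple of the identity, $\Xi_\vartheta$ is therefore a real elliptic Ginibre matrix, with density proportional to
\[
\exp\Big(-\frac{\mathrm{tr}\,XX^{\sf T}-\tau\,\mathrm{tr}\,X^2}{2(1-\tau^2)}\Big),
\]
where $\tau$ is the correlation between the entries $(1,2)$ and $(2,1)$.

We have $-\Delta(x_1x_2)=2Nx_1x_2$, $\nabla x_i\cdot\nabla x_j=\delta_{ij}-x_ix_j$ and $\int x_1^2x_2^2\,d\mu=1/(N(N+2))$. In units of $N/(N+2)$, this gives $\EE\Gamma_{12}^2=A^2$, $\EE\Theta_{12}^2=d+2$ and $\EE\Theta_{12}\Theta_{21}=-1$. Hence
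\[
\tau=\frac{A^2-\vartheta^2}{A^2+(d+2)\vartheta^2}.
\]
For $0\le\tau<1$, the probability that an $N\times N$ real elliptic Ginibre matrix has only real eigenvalues is $((1+\tau)/2)^{N(N-1)/4}$. This is due to Edelman \cite{Edelman} for $\tau=0$, and to Forrester and Nagao \cite{FN} in general. Both sides are analytic in $\tau\in(-1,1)$, so the formula holds on this whole interval. Substituting the value of $\tau$ ends the proof.\hfill$\Box$

\appendix
\section{Some tools for Poisson processes}\label{app}

\subsection{Concentration}

Let $\mathcal K$ be the family of intersections and differences of two balls, open or closed. For deterministic $|f|\le1$,
\begin{equation}\label{eq:VC}
\sup_{K\in\mathcal K}\frac{n\,|\int_Kf\,d\eta|}{1+\sqrt{n\mu(K)}}\prec1 .
\end{equation}
Indeed, by rounding centers and radii, we can enclose each $K$ as $K^-\subset K\subset K^+$, with $\mu(K^+\setminus K^-)\le1/n$ and only $n^{O(1)}$ possible pairs $(K^-,K^+)$. We then apply Bernstein's inequality to $\int_{K^-}f\,d\eta$ and to $\cX(K^+\setminus K^-)$, and take a union bound.

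Let $U_1,\dots,U_m$, with $m\le Cn$, be centered functions of the restrictions of $\cX$ to $m$ sets, each of which meets a bounded number of the others. If $U_i\prec_2b$ and $U_i\prec a$, then
\begin{equation}\label{eq:Ros}
\sum_iU_i\prec_2\sqrt m\,b,\qquad\sum_iU_i\prec\sqrt m\,b+a .
\end{equation}
To see this, split the sum into a bounded number of sums of independent variables, and apply Rosenthal's inequality with a large exponent. In the text, the cells are Voronoi cells of a maximal separated set, so their neighborhoods have the required bounded overlap.

\subsection{The Skorokhod integral}

We recall some facts from \cite{Last}. They apply to all our integrands, which are bounded by polynomials in $\cX(\Sp)$. Let $\nu=n\mu$. The Mecke formula is
\[
\EE\sum_{x\in\cX}F(x;\cX)=\int\EE F(x;\cX+\delta_x)\,\nu(dx),
\]
and the Skorokhod integral is
\begin{equation}\label{eq:Sk}
\bI(F)=\sum_{x\in\cX}F(x;\cX-\delta_x)-\int F(x;\cX)\,\nu(dx).
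\end{equation}
It satisfies the duality $\EE[U\,\bI(F)]=\EE\int F(x)D_xU\,\nu(dx)$ and the commutation rule $D_w\bI(F)=F(w)+\bI(D_wF)$. For real $F$, it follows that
\begin{equation}\label{eq:iso}
\EE\,\bI(F)^2=\EE\int F^2d\nu+\EE\iint D_yF(x)\,D_xF(y)\,d\nu^{\otimes2}.
\end{equation}
For a function $u$ of two variables, let $\bI^2(u)=\bI\big(x\mapsto\bI(u(x,\cdot))\big)$. This depends only on the symmetrization $\tilde u$ of $u$. Applying \eqref{eq:iso} twice, together with the duality and the commutation rule, we get
\begin{multline}\label{eq:iso2}
\EE\,\bI^2(u)^2=2\,\EE\int\tilde u^2\,d\nu^{\otimes2}+4\,\EE\int D_w\tilde u(x,y)\,D_y\tilde u(x,w)\,d\nu^{\otimes3}\\
+\EE\int D_{x'}D_{y'}u(x,y)\,D_xD_yu(x',y')\,d\nu^{\otimes4}.
\end{multline}

\end{document}
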